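\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Truthful Interval Covering with Known Unequal Lengths:\\ A Dictatorship Is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study {\em Truthful Interval Covering} when the $n$ agents have intervals of publicly known but arbitrary lengths. A mechanism without money elicits the positions of these intervals and places one covering interval, and the cost of an agent is the length of her interval that stays uncovered. For equal lengths, the median is known to approximate the social cost within a factor of $2$. For unequal lengths it was open whether any constant is possible. We show that none is, even with randomization. The best deterministic ratio is exactly $n-1$, and is attained by a serial dictatorship. Our main result is that every mechanism that is truthful in expectation has ratio at least $n-O(\log n)$. For the max cost, the same dictatorship has ratio at most $2$, and every mechanism that is truthful in expectation has ratio at least $2-2^{-\Omega(n)}$. We then show how to avoid the linear loss in social cost. A weighted median has ratio at most $1+\sqrt{\rho}$ if the lengths differ by a factor of at most $\rho$. For arbitrary lengths, it has ratio at most $1+1/\sqrt{\delta}$ if its covering interval may be $1+\delta$ times as long as that of the optimum, where $0<\delta\le 1$. For large $n$, both square-root rates are optimal, also among randomized mechanisms.
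\end{abstract}

\section{Introduction}

We consider the {\em Truthful Interval Covering} (TIC) problem of \citet{DFV}. Each of $n$ agents needs a public service during an interval of the real line, and the service can be offered during one {\em covering interval} of fixed length. An agent incurs a cost equal to her unmet demand. The designer wants a small {\em social cost} (the sum of these costs) or a small {\em max cost} (the largest of them). She cannot use payments, and she has to learn the positions of the intervals from agents who lie whenever it helps them.

The constant approximation ratios known for the social cost assume that every agent needs the service for exactly as long as it is available. The applications proposed by \citet{DFV} seldom have this form.
\begin{itemize}[leftmargin=*]
\item When a generator runs for part of the day, a household may need it for an hour and a workshop for a whole afternoon. These durations can be estimated from public data, while the preferred times are private.
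\item When an open day is scheduled, some visitors are registered for a single interview and others for a full programme.
\end{itemize}
If the lengths are private too, then no truthful mechanism has a bounded ratio \citep{DFV}. This leaves the case of {\em known but unequal} lengths. For it, \citet{DFV} proposed to follow the agent with the longest interval, at a loss linear in $n$, while the known lower bounds were the constants inherited from equal lengths. One may hope to do much better, since the lengths are a manipulation-proof source of voting weights, and since randomization removes a linear loss in related location problems. We prove that, in the worst case, neither helps by more than a lower-order term.

\subsection{Our Contribution}

Throughout, the lengths are public and the positions are private. Our results are as follows.
\begin{itemize}
\item In Section~\ref{sec:det}, we show that the best social cost ratio of a deterministic truthful mechanism is exactly $n-1$, for every $n\ge2$. It is attained by {\sc Longest-First}, the serial dictatorship that orders the agents by length.

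\item In Section~\ref{sec:rand}, we prove our main result: every mechanism that is truthful in expectation has social cost ratio at least $n-6\log_2n-8$. We do not assume anonymity, continuity, translation invariance or universal truthfulness. The proof uses $O(\log n)$ different lengths, which differ by a factor of $n^{O(\log n)}$.

\item In Section~\ref{sec:max}, we show that {\sc Longest-First} has max cost ratio at most $2$, and that, for suitable unequal lengths, every mechanism that is truthful in expectation has ratio at least $2-18(2/3)^{n-3}$. Thus a single deterministic mechanism is optimal for both objectives, up to a factor of $1+o(1)$, among all truthful mechanisms for arbitrary known lengths.

\item In Section~\ref{sec:relax}, we study two relaxations for the social cost. In the first, the lengths differ by a factor of at most $\rho$. In the second, the lengths are arbitrary, but the mechanism's interval is longer than that of the optimum by a factor of $1+1/\rho$, where $\rho\ge1$. In both, a deterministic truthful mechanism, {\sc Capped-Median}, has ratio at most $1+\sqrt\rho$. For $\rho\ge8$ and $n\ge4$, every mechanism that is truthful in expectation has ratio $\Omega(\min\{\sqrt\rho,\,n/\log n\})$, already with two different lengths.
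\end{itemize}

The main lower bound rests on an amplification argument. A randomized mechanism can deter exaggeration by occasionally overshooting, which acts on the liar like a fine. However, the overshoot benefits the agents on the other side, who can obtain it by lying themselves. We show that keeping these agents honest forces a fine at least $3/2$ times as large on a much longer agent. After logarithmically many rounds the fine is too large for any good approximation. We list some remaining questions in Section~\ref{sec:open}.

\subsection{Related Work and Discussion}

TIC belongs to the agenda of approximate mechanism design without money \citep{PT}. For unit lengths and the social cost, \citet{DFV} established the deterministic ratio $2-2/n$ and gave a randomized $5/3$-approximation. \citet{V26} then found the best lottery over order statistics, whose ratio tends to $3/2$, and proved a lower bound of $9/8$ for universally truthful mechanisms. For the max cost, \citet{DFV} proved a lower bound of $2$ for deterministic mechanisms and for lotteries over order statistics. We are not aware of an earlier lower bound that grows with $n$ for known lengths, even for deterministic mechanisms.

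The closest earlier result is the {\sc Max-Length} mechanism of \citet[Section~6.2]{DFV}, which starts the covering interval where the longest agent interval starts. Its stated ratios are $n-1$ or $n$ for the social cost, depending on the longest length, and $2$ for the max cost. The idea of our upper bounds in Sections~\ref{sec:det} and~\ref{sec:max} is theirs, but the rule needs a refinement when all agents are shorter than the covering interval. On the intervals $[-1/4,0]$ and $[0,1/2]$, it outputs $[0,1]$ and has positive cost, although the optimal cost is $0$. {\sc Longest-First} lets the other agents resolve the indifference of the longest one.

It is instructive to compare with the location of two facilities on a line. There, too, deterministic truthful mechanisms have a linear social cost ratio, but randomization brings the ratio down to $4$ \citep{LSWZ}. A constant was recently obtained for three facilities as well \citep{AMS}. In our problem, the linear ratio survives randomization together with its leading constant.

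We use several standard ideas. With unequal lengths, each agent has a whole interval of best outcomes, and median rules for such single-plateaued preferences go back to \citet{Moulin} and \citet{Berga}. Moving identical agents one at a time is the partial group strategyproofness argument of \citet{LSWZ}. Summing the incentive constraints of adjacent types is a discrete form of the envelope argument \citep{Myerson}. Resource augmentation for truthful mechanisms without money was studied, for facility assignment, by \citet{CFFHT}.

\section{The Setting}\label{sec:setting}

There is a set $N$ of $n\ge2$ agents. Agent $i$ has an interval $I_i=[s_i,t_i]$ whose length $\ell_i=t_i-s_i>0$ is public and whose position is private. An {\em instance} is a vector of such intervals. Unless we say otherwise, the covering interval is $C=[c,c+1]$, and we identify it with its {\em position} $c\in\mathbb R$. The cost of agent $i$, the social cost and the max cost are
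\[
\cost_i(C)=|I_i\setminus C|,\qquad \SC(C)=\sum_{i\in N}\cost_i(C),\qquad \MC(C)=\max_{i\in N}\cost_i(C).
\]

A {\em mechanism} knows the lengths and maps the reported positions to a position $c$ or, if it is randomized, to a distribution over positions. A deterministic mechanism is {\em truthful} if no agent can lower her cost by misreporting, whatever the others report. A randomized mechanism is {\em truthful in expectation} if the same holds for her expected cost. The latter class contains all deterministic truthful mechanisms and all lotteries over them, which are called {\em universally truthful}.

For a given $n$ and an objective $f\in\{\SC,\MC\}$, the {\em approximation ratio} of a mechanism is the least $\alpha$ such that, on every instance with $n$ agents, the expected value of $f$ is at most $\alpha\cdot\min_Cf(C)$. Each of our lower bounds uses a single vector of lengths, so it also applies to mechanisms designed for that vector alone.

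The {\em plateau} of agent $i$ is the set $P_i=[p_i,q_i]$ of her best positions, where $p_i=\min\{s_i,t_i-1\}$ and $q_i=\max\{s_i,t_i-1\}$. With $w_i=\min\{\ell_i,1\}$, we have
\begin{equation}\label{eq:cost}
\cost_i(c)=(\ell_i-w_i)+e_i(c),\qquad\text{where } e_i(c)=\min\{w_i,\dist(c,P_i)\}.
\end{equation}

\begin{definition}[{\sc Longest-First}]
Number the agents so that $\ell_1\ge\dots\ge\ell_n$, breaking ties in a fixed way. Let $F_0=\mathbb R$. For $i=1,\dots,n$, let $F_i$ be the set of points of $F_{i-1}$ closest to $P_i$. Thus $F_i=F_{i-1}\cap P_i$ if this set is nonempty, and otherwise $F_i$ consists of one endpoint of $F_{i-1}$. Output the leftmost point of $F_n$.
\end{definition}

\begin{theorem}
{\sc Longest-First} is truthful.
\end{theorem}

\begin{proof}
The set $F_{i-1}$ does not depend on the report of agent $i$, and it always contains the output. If she reports truthfully, the output is a point of $F_{i-1}$ closest to $P_i$. By \eqref{eq:cost}, such a point minimizes her cost over $F_{i-1}$.
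\end{proof}

\section{Social Cost: Deterministic Mechanisms}\label{sec:det}

We first show that the best deterministic ratio is $n-1$. The upper bound charges the loss of all agents to a single agent.

\begin{lemma}\label{lem:charge}
Let $c$ be any point of $F_n$, let $o\ge c$, and let $N^+=\{i:p_i>c\}$. Every $i\notin N^+$ satisfies $e_i(c)\le e_i(o)$. If $N^+\neq\varnothing$, then there is an agent $j$ with $q_j\le c$ such that $e_i(c)\le e_i(o)+e_j(o)$ for all $i\in N^+$. The mirror statement holds for $o\le c$.
\end{lemma}

\begin{proof}
The first claim holds because $e_i$ is nondecreasing on $[p_i,\infty)$. Let $h$ be the first agent of $N^+$. Suppose that $q_j>c$ for all $j<h$. Then $p_j\le c<q_j$ for all these agents, so $F_{h-1}$ is the intersection of their plateaus and contains points just to the right of $c$. These points are closer to $P_h$ than $c$ is, which contradicts $c\in F_h$. Hence some $j<h$ has $q_j\le c$. For every $i\in N^+$ we have $w_i\le w_j$, and so
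\[
e_i(c)-e_i(o)\le\min\{w_i,o-c\}\le\min\{w_j,o-c\}\le e_j(o).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:det-upper}
For the social cost, the approximation ratio of {\sc Longest-First} is at most $n-1$.
\end{theorem}

\begin{proof}
Let $c$ be the output and $o$ an optimal position. By symmetry, assume that $o\ge c$, and apply Lemma~\ref{lem:charge}. If $N^+=\varnothing$, then $c$ is optimal. Otherwise, let $j$ be the agent given by the lemma, and note that $j\notin N^+$.
\begin{itemize}
\item If $q_j=c$, then $e_j(c)=0$, so $\SC(c)-\SC(o)\le|N^+|\,e_j(o)-e_j(o)\le(n-2)\,e_j(o)$.
\item If $q_j<c$, then $j\ne1$ and $1\notin N^+$, because $c\in P_1$. Hence $|N^+|\le n-2$, and again $\SC(c)-\SC(o)\le(n-2)\,e_j(o)$.
\end{itemize}
The theorem follows since $e_j(o)\le\SC(o)$.
\end{proof}

For the lower bound, we show that under any better mechanism a group of short agents could drag the covering interval, step by step, far away from a long agent.

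\begin{theorem}\label{thm:det-lower}
For the social cost, every deterministic truthful mechanism has approximation ratio at least $n-1$, even if there are only two different lengths.
\end{theorem}

\begin{proof}
Let $m=n-1$ and $\eps=1/(4m^2)$. One agent has length $1$, and $m$ {\em short} agents have length $\eps$. Suppose that a truthful mechanism has ratio less than $m$. Whenever the long agent reports $[0,1]$, the optimal cost is at most $m\eps$. Her cost is then less than $m^2\eps=1/4$, so the output lies in $(-1/4,1/4)$.

Take any such instance, and let $c$ be the output. Move the short agents, one at a time, to the interval $J=[1+c-\eps/2,\,1+c+\eps/2]$. We claim that the output stays at least $c$. Indeed, if it lies in $[c,1/4)$ before a move, then it covers the left half of $J$. The agent who moves could keep her old report, so after the move at least half of $J$ is covered. This requires an output of at least $c$.

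Let $c'\ge c$ be the output after all $m$ moves, and suppose that $g=c+\eps/2-c'$ is positive. Change the interval of the long agent to $[c',c'+1]$. She can obtain cost $0$ by reporting $[0,1]$, so the output is still $c'$, and the social cost is $mg$. The position $c+\eps/2$ has social cost $g$, which contradicts the assumed ratio. Hence $c'\ge c+\eps/2$.

We have increased the output by at least $\eps/2$ while keeping the long agent at $[0,1]$. Repeating this takes the output beyond $1/4$, a contradiction.
\end{proof}

\section{Social Cost: Randomized Mechanisms}\label{sec:rand}

The preceding proof moves the long agent onto the output, which has no analogue when the output is a lottery. In this section we prove almost the same bound by a different argument.

\begin{theorem}\label{thm:main}
For the social cost, every mechanism that is truthful in expectation has approximation ratio at least $n-6\log_2n-8$.
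\end{theorem}

We derive it from Theorem~\ref{thm:core} below, which does not refer to an objective and will also serve for the max cost.

\subsection{The instances}

Fix integers $k,m\ge1$ and reals $\Gamma\ge1$ and $\theta\in(0,1]$. Let
\[
B=\lceil300\,\Gamma/\theta\rceil,\qquad \ell_j=B^j\quad(0\le j\le k),\qquad Y=2\ell_k,\qquad \Lambda=4B\ell_k.
\]
We rescale the line so that the covering interval is $[c,c+\Lambda]$. This affects neither truthfulness nor approximation ratios. There are $n=k+m+1$ agents. For $\mathbf x\in\{0,\dots,Y\}^k$ and $a\in\{0,\dots,Y\}$, the {\em standard instance} $(\mathbf x;a)$ consists of
\begin{itemize}
\item $k$ {\em long} agents $j=1,\dots,k$, where agent $j$ has the interval $[x_j,\,x_j+\ell_j]$;
\item $m$ {\em short} agents, each with the interval $[\Lambda+a,\,\Lambda+a+1]$;
\item one {\em anchor}, with the interval $[\Lambda/4,\,3\Lambda/4]$.
\end{itemize}
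We call $x_j$ the position of agent $j$, and $a$ the position of the short agents. The long agents are near the left end of $[0,\Lambda]$ and the short agents are near its right end. This interval covers everyone except the short agents, so
\begin{equation}\label{eq:opt-standard}
\min\SC\le m\quad\text{and}\quad\min\MC\le1\qquad\text{in every standard instance.}
\end{equation}
A {\em duel} is a standard instance with $x_1=a$ and $x_j\ge a+1$ for all $j\ge2$. In a duel, the only conflict is between agent $1$ and the short agents, over one unit of length. The positions $c=a+1$ and $c=a+1/2$, respectively, show that
\begin{equation}\label{eq:opt-duel}
\min\SC\le1\quad\text{and}\quad\min\MC\le1/2\qquad\text{in every duel.}
\end{equation}

\begin{theorem}\label{thm:core}
Suppose that $(3/2)^{k-1}>4\Gamma/\theta$. Let $\calM$ be truthful in expectation, and suppose that in every standard instance every agent has expected cost at most $\Gamma$. Then there is a duel in which every short agent has expected cost greater than $1-\theta$.
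\end{theorem}

Here is the idea. Suppose that agent $1$ always gives up a little in a duel. She is then tempted to report a position far to the left. The mechanism has to follow that report with high probability, and can deter it only by a rare, long overshoot to the right; a move far enough to the left to hurt her would hurt the anchor too much. Short agents who are located far to the right can obtain this overshoot by misreporting, so they must be served at least as often when they tell the truth.

Agent $2$ now pays twice. She suffers from the overshoot meant for agent $1$. In addition, as she moves away from the short agents, her cost grows at the rate at which they are still served. Hence deterring {\em her} takes an overshoot that is almost twice as costly, and the argument repeats with agent $3$.

\subsection{Three consequences of the assumptions}

Fix a mechanism $\calM$ as in Theorem~\ref{thm:core}. All agent positions and summation indices below are integers. We measure errors by
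\[
\eta=\frac{\Gamma}{B}\le\frac{\theta}{300}\qquad\text{and}\qquad\xi=\frac{4\Gamma}{\Lambda}=\frac{\eta}{\ell_k}.
\]
For a standard instance with random output $C$, and for $t\in\{0,\dots,3\ell_k\}$, let
\[
L(t)=\E\,\big|[t,t+1]\setminus C\big|\qquad\text{and}\qquad R(t)=\E\,\big|[\Lambda+t,\Lambda+t+1]\cap C\big|.
\]
So $L$ measures what is {\em uncovered} on the left, and $R$ measures what is {\em covered} on the right. We add the instance as a subscript when needed. A short agent at position $a$ has expected cost $1-R(a)$. If the true position of long agent $j$ is $y$, then her expected cost for this output is
\[
S_j(y)=\sum_{t=y}^{y+\ell_j-1}L(t).
\]

The first lemma says that $L$ and $R$ are nearly the same nonincreasing function.

\begin{lemma}\label{lem:mono}
In every standard instance, the following hold for $s,t\in\{0,\dots,3\ell_k\}$.
\begin{enumerate}[label=(\alph*)]
\item If $s\le t$, then $\max\{L(t),R(t)\}\le\min\{L(s),R(s)\}+\xi$.
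\item If $t\ge x_j+\ell_j$ for a long agent $j$, then $\max\{L(t),R(t)\}\le2\Gamma/\ell_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|c|>\Lambda/2$, then the anchor has cost at least $\Lambda/4$. So this event has probability at most $\xi$. If $|c|\le\Lambda/2$, then both lengths in the definition of $L(t)$ and $R(t)$ equal $|[t,t+1]\cap(-\infty,c]|$, because $0\le t$ and $t+1\le\Lambda/2$. Hence $L(t)$ and $R(t)$ both lie in $[\varphi(t),\varphi(t)+\xi]$, where
\[
\varphi(t)=\E\Big[\big|[t,t+1]\cap(-\infty,c]\big|\cdot\mathbf 1\{|c|\le\Lambda/2\}\Big].
\]
Since $\varphi$ is nonincreasing, (a) follows. For (b), the bound $S_j(x_j)\le\Gamma$ gives some $s<x_j+\ell_j$ with $L(s)\le\Gamma/\ell_j$. Now apply (a) and use $\xi\le\Gamma/\ell_j$.
\end{proof}

The second lemma is our only use of the incentives of the short agents.

\begin{lemma}\label{lem:short}
For all $\mathbf x$ and all $a,a'\in\{0,\dots,Y\}$, we have $R_{\mathbf x;a}(a)\ge R_{\mathbf x;a'}(a)$.
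\end{lemma}

\begin{proof}
Move the short agents from $a'$ to $a$ one at a time. An agent whose true position is $a$ does not gain by reporting $a'$. Hence no move decreases the expected covered length of $[\Lambda+a,\Lambda+a+1]$.
\end{proof}

The third lemma says that the cost of a long agent turns into an overshoot when she exaggerates.

\begin{lemma}\label{lem:exag}
Let $1\le j\le k$ and $2\ell_j\le y\le Y$. Consider a standard instance with $y-5\ell_{j-1}\le x_j\le y$ in which agent $j$ has expected cost $u$. Then $S_j(y)\ge u-10\eta$ in the instance obtained by moving agent $j$ to position $0$.
\end{lemma}

\begin{proof}
Let $x$ be her original position. She does not gain by reporting $0$, so $S_j(x)\ge u$ in the new instance. The terms of $S_j(x)$ that are missing from $S_j(y)$ are the $L(t)$ with $x\le t<y$, and there are at most $5\ell_{j-1}$ of them. Since $x\ge\ell_j$ and agent $j$ is now at $0$, each is at most $2\Gamma/\ell_j$ by Lemma~\ref{lem:mono}(b). Their sum is at most $10\Gamma/B=10\eta$.
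\end{proof}

\subsection{Amplification}

Let $\theta_j=\frac\theta2\left(\frac32\right)^{j-1}$. We now show that the overshoot grows geometrically with the number of long agents at position $0$.

\begin{lemma}\label{lem:amp}
Suppose that $R(a)\ge\theta$ in every duel $(\mathbf x;a)$. Let $1\le j\le k$, let $2\ell_j\le y\le Y$, and let $x_{j+1},\dots,x_k\in\{y,\dots,Y\}$. Then there is an $a$ with $y-5\ell_{j-1}\le a\le y$ such that $S_j(y)\ge\theta_j$ in the instance $(0,\dots,0,x_{j+1},\dots,x_k;a)$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=1$, setting $x_1=a=y-1$ gives a duel. By Lemma~\ref{lem:mono}(a), the expected cost of agent $1$ in this duel is at least $L(a)\ge R(a)-\xi\ge\theta-\eta$. After moving her to $0$, Lemma~\ref{lem:exag} gives $S_1(y)\ge\theta-11\eta\ge\theta_1$.

Now assume the statement for some $j<k$, and write $\ell=\ell_j$. Fix $y$ with $2\ell_{j+1}\le y\le Y$, fix $x_{j+2},\dots,x_k\in\{y,\dots,Y\}$, and put agents $1,\dots,j$ at position $0$. We vary only the position $x$ of agent $j+1$ and the position $a$ of the short agents, and we write $L_{x,a}$ and $R_{x,a}$ accordingly. Let $U(x,a)$ be the expected cost of agent $j+1$. Let
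\[
\Psi(x,t)=R_{x,t}(t)
\]
be the expected coverage of the short agents when they are at $t$. In Steps 1--3, both varying positions stay in $[y-5\ell,\,y]\subseteq[2\ell,Y]$, so all instances are standard.

For every $x\in[y-4\ell,\,y]$, apply the induction hypothesis with $x$ in the role of $y$ and with $x_{j+1}=x$. It gives a position $a_x\in[x-5\ell_{j-1},\,x]$ such that
\begin{equation}\label{eq:ih}
\sum_{t=x}^{x+\ell-1}L_{x,a_x}(t)\ge\theta_j.
\end{equation}

\medskip\noindent{\bf Step 1: The short agents are served at a distance.}
Let $y-4\ell\le x<y-\ell$ and $x\le t<x+\ell$. Lemmas~\ref{lem:short} and~\ref{lem:mono}(a) give $\Psi(x,t)\ge R_{x,a_x}(t)\ge L_{x,a_x}(t)-\xi$. By \eqref{eq:ih} and $\ell\xi\le\eta$,
\[
\sum_{t=x}^{x+\ell-1}\Psi(x,t)\ge\theta_j-\eta.
\]
Add these inequalities for the $3\ell$ values of $x$, and group the terms by $t$. All values of $t$ lie among the $4\ell$ integers in $[y-4\ell,\,y-1]$. Since $\Psi\ge0$, one of these integers, say $z$, satisfies
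\begin{equation}\label{eq:column}
\sum_{x=z-\ell+1}^{z}\Psi(x,z)\ge\frac34(\theta_j-\eta).
\end{equation}
From now on let $a=a_z$, so that $z-5\ell_{j-1}\le a\le z$.

\medskip\noindent{\bf Step 2: Agent $j+1$ moves to the left.}
Since $\ell_{j+1}\ge\ell$, inequality \eqref{eq:ih} gives $U(z,a)\ge\theta_j$. Let $z-\ell+1\le x<z$. If the true position of agent $j+1$ is $x+1$, she does not gain by reporting $x$. Therefore
\[
U(x+1,a)\le\sum_{t=x+1}^{x+\ell_{j+1}}L_{x,a}(t)=U(x,a)-L_{x,a}(x)+L_{x,a}(x+\ell_{j+1}).
\]
By Lemma~\ref{lem:mono}(b), the last term is at most $2\Gamma/\ell_{j+1}=2\eta/\ell$. Summing over $x$, and dropping the nonnegative terms $L_{x,a}(x)$ with $x\ge a$, we obtain
\begin{equation}\label{eq:envelope}
U(z-\ell+1,a)\ge\theta_j+\sum_{x=z-\ell+1}^{a-1}L_{x,a}(x)-2\eta.
\end{equation}

\medskip\noindent{\bf Step 3: Comparing the two sums.}
Let $z-\ell+1\le x<a$. Using Lemma~\ref{lem:mono}(a), then Lemma~\ref{lem:short}, and then Lemma~\ref{lem:mono}(a) with $a\le z$, we get
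\[
L_{x,a}(x)\ge R_{x,a}(a)-\xi\ge R_{x,z}(a)-\xi\ge\Psi(x,z)-2\xi.
\]
The sum in \eqref{eq:column} has at most $5\ell_{j-1}+1\le6\ell_{j-1}$ further terms, namely those with $a\le x\le z$. Agent $j$ is at $0$ and $z\ge\ell_j$, so by Lemma~\ref{lem:mono}(b) each of them is at most $2\Gamma/\ell_j$. Together they contribute at most $12\eta$. Substituting into \eqref{eq:envelope} yields
\[
U(z-\ell+1,a)\ge\theta_j+\Big(\frac34(\theta_j-\eta)-12\eta-2\ell\xi\Big)-2\eta\ge\frac74\theta_j-17\eta.
\]

\medskip\noindent{\bf Step 4: Agent $j+1$ exaggerates.}
Both $z-\ell+1$ and $a$ lie in $[y-5\ell_j,\,y]$. Move agent $j+1$ from $z-\ell+1$ to $0$, keeping the short agents at $a$. By Lemma~\ref{lem:exag}, the resulting instance satisfies
\[
S_{j+1}(y)\ge\frac74\theta_j-27\eta\ge\frac32\theta_j=\theta_{j+1},
\]
where we used $27\eta\le\theta/8\le\theta_j/4$. This is the statement for $j+1$.
\end{proof}

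\begin{proof}[Proof of Theorem~\ref{thm:core}]
In a duel, all short agents have the same expected cost $1-R(a)$. So if the theorem fails, then $R(a)\ge\theta$ in every duel. Lemma~\ref{lem:amp} with $j=k$ and $y=Y$ then gives a standard instance with $x_k=0$ and $S_k(Y)\ge\theta_k>2\Gamma$. But by Lemma~\ref{lem:mono}(b), each of the $\ell_k$ terms of $S_k(Y)$ is at most $2\Gamma/\ell_k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=n^2$, $\theta=1/n$, $k=\lfloor\log_{3/2}(4n^3)\rfloor+2$ and $m=n-k-1$. Then $(3/2)^{k-1}>4\Gamma/\theta$, and
\[
m-1\ge n-\log_{3/2}(4n^3)-4\ge n-6\log_2n-8.
\]
It suffices to show that the ratio is at least $m-1$. We may assume that $m\ge1$ and that the ratio is at most $n$. By \eqref{eq:opt-standard}, the expected social cost of every standard instance is then at most $nm\le\Gamma$. Theorem~\ref{thm:core} gives a duel with expected social cost greater than $m(1-1/n)\ge m-1$. By \eqref{eq:opt-duel}, its optimal social cost is at most $1$.
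\end{proof}

\section{Max Cost}\label{sec:max}

We next show that {\sc Longest-First} is asymptotically optimal for the max cost as well.

\begin{theorem}
For the max cost, the approximation ratio of {\sc Longest-First} is at most $2$.
\end{theorem}

\begin{proof}
Let $c$ be the output and $o$ an optimal position. By Lemma~\ref{lem:charge} and \eqref{eq:cost}, every agent $i$ satisfies $\cost_i(c)\le\cost_i(o)+\max_je_j(o)\le2\,\MC(o)$.
\end{proof}

\begin{theorem}\label{thm:max-lower}
For the max cost and every $n\ge3$, there are known unequal lengths for which every mechanism that is truthful in expectation has approximation ratio at least $2-18(2/3)^{n-3}$.
\end{theorem}

\begin{proof}
Let $m=1$, $k=n-2$, $\Gamma=2$ and $\theta=9(2/3)^{n-3}$. The claimed bound is $2(1-\theta)$, so we may assume that $\theta\le1$ and that the ratio is at most $2$. By \eqref{eq:opt-standard}, every agent then has expected cost at most $\Gamma$ in every standard instance. Moreover, $4\Gamma/\theta=\frac89(3/2)^{k-1}$. Theorem~\ref{thm:core} gives a duel with expected max cost greater than $1-\theta$. By \eqref{eq:opt-duel}, its optimal max cost is at most $1/2$.
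\end{proof}

\section{Two Natural Relaxations}\label{sec:relax}

Our hard instances contain agents of very different lengths who compete for a tiny part of the covering interval. This suggests two remedies for the social cost: to restrict the lengths, or to give the mechanism slightly more of the resource. We analyze them together.

Suppose that all lengths lie in $[\ell_-,\ell_+]$, where $\ell_-=0$ and $\ell_+=\infty$ are allowed. The mechanism places an interval $[c,c+1+\delta]$ with $\delta\ge0$, and its ratio is measured against the best interval of length $1$. Assume that $\max\{\ell_-,\delta\}>0$, and define
\[
W=\min\{1,\ell_+\},\qquad\eps=\min\big\{W,\max\{\ell_-,\delta\}\big\},\qquad\rho=W/\eps.
\]
If $\delta=0$, then $\rho\le\ell_+/\ell_-$, with equality when $\ell_+\le1$. If the lengths are unrestricted and $0<\delta\le1$, then $\rho=1/\delta$.

\subsection{A weighted median}

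In this subsection, plateaus refer to the longer covering interval, so $p_i=\min\{s_i,t_i-1-\delta\}$ and $q_i=\max\{s_i,t_i-1-\delta\}$. The cost of an agent is still a nondecreasing function of the distance from $c$ to her plateau. We keep the notation $w_i=\min\{\ell_i,1\}$.

\begin{definition}[{\sc Capped-Median}]
Let $\tau=\sqrt{\eps W}$. For every agent $i$, put the weight $v_i=\min\{w_i,\tau\}$ on each of the two points $p_i$ and $q_i$. Output the smallest $c$ such that the total weight in $(-\infty,c]$ is at least $V=\sum_iv_i$.
\end{definition}

\begin{theorem}\label{thm:capped}
{\sc Capped-Median} is truthful, and its approximation ratio for the social cost is at most $1+\sqrt\rho$.
\end{theorem}

\begin{proof}
Let $c$ be the output under truthful reports. An agent with $p_i\le c\le q_i$ cannot improve. If $q_i<c$, then no report of agent $i$ increases the weight in $(-\infty,t]$ for any $t\in[q_i,c)$, so she cannot move the output to the left. If $p_i>c$, then no report of hers decreases the weight in $(-\infty,c]$, so she cannot move it to the right. This proves truthfulness.

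Write $v(A)=\sum_{i\in A}v_i$. The weight in $(-\infty,c]$ is at least $V$, and the weight in $(-\infty,c)$ is less than $V$. Hence
\begin{equation}\label{eq:median}
v(\{i:p_i>c\})\le v(\{j:q_j\le c\})\qquad\text{and}\qquad v(\{i:q_i<c\})\le v(\{j:p_j\ge c\}).
\end{equation}
Let $C=[c,c+1+\delta]$, and let $O$ be an optimal unit interval. If $O\subseteq C$, we are done. Otherwise, by the symmetry of \eqref{eq:median}, we may assume that $O$ extends beyond $C$ on the right, so $O=[c+\delta+d,\,c+1+\delta+d]$ for some $d>0$. Let $N^+=\{i:p_i>c\}$ and $N^-=\{j:q_j\le c\}$. We make three observations.
\begin{itemize}
\item If $i\notin N^+$, then $\cost_i(C)\le\cost_i(C+d)\le\cost_i(O)$, as the translate $C+d$ contains $O$.
\item If $i\in N^+$, then $\cost_i(C)-\cost_i(O)\le|I_i\cap(O\setminus C)|\le\min\{w_i,d\}$.
\item If $j\in N^-$, then $s_j\le c$, and so $\cost_j(O)\ge\min\{w_j,d+\delta\}$.
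\end{itemize}
We claim that all agents $i$ and $j$ satisfy
\begin{equation}\label{eq:pair}
\frac{\min\{w_i,d\}}{v_i}\cdot\frac{v_j}{\min\{w_j,d+\delta\}}\le\sqrt\rho.
\end{equation}
Note that $\sqrt\rho=W/\tau=\tau/\eps$. If $d\ge\tau$, the two factors are at most $W/\tau$ and $1$. If $d<\tau$ and $\delta\ge\eps$, they are at most $1$ and $\tau/\eps$. If $d<\tau$ and $\delta<\eps$, then $\ell_-\ge\eps$, so $v_i\ge\eps$, and the factors are at most $d/\eps$ and $\tau/d$. This proves \eqref{eq:pair}.

Let $\mu=\max_i\min\{w_i,d\}/v_i$. By the three observations, \eqref{eq:median} and \eqref{eq:pair},
\[
\SC(C)-\SC(O)\le\mu\,v(N^+)\le\mu\,v(N^-)\le\sqrt\rho\sum_{j\in N^-}\min\{w_j,d+\delta\}\le\sqrt\rho\;\SC(O).\qedhere
\]
\end{proof}

\subsection{A lower bound for randomized mechanisms}

We no longer have room for a long chain of different lengths. Instead, we add many bystanders, who make overshooting expensive.

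\begin{theorem}\label{thm:relax-lower}
Let $n\ge4$ and $\rho\ge8$. In the setting of this section, every mechanism that is truthful in expectation has approximation ratio $\Omega(\min\{\sqrt\rho,\,n/\log n\})$ for the social cost, even if there are only two different lengths. The hidden constant is absolute.
\end{theorem}

\begin{proof}
Since $\rho\ge8$, we have $\eps=\max\{\ell_-,\delta\}$. Let $w=W/2\ge4\eps$. Both $\eps$ and $w$ are admissible lengths. Let $m=\min\{\lceil\sqrt\rho\,\rceil,\lfloor n/2\rfloor\}$ and $h=n-1-m\ge n/4$. For $y\in(0,w]$, consider the instance with $m$ short agents at $[1-\eps,1]$, $h$ bystanders at $[0,w]$, and one special agent at $[-y,w-y]$. The intervals $[0,1]$ and $[-y,1-y]$ show that its optimal cost is at most $\min\{y,m\eps\}$.

Let $\alpha$ be the ratio of the mechanism, and let $c_y$ be its random output on this instance. The expected cost $\omega(y)$ of a bystander satisfies $\omega(y)\le\alpha\min\{y,m\eps\}/h$. For $z>0$, define
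\[
g_y(z)=\frac1z\,\E\,\big|[-z,0]\cap(-\infty,c_y]\big|=\E\big[\max\{0,\min\{1,1+c_y/z\}\}\big],
\]
which is nondecreasing in $z$.

Suppose that the special agent has the true interval $[-z,w-z]$, where $0<z\le w$, and reports $[-y,w-y]$. Her expected cost is at least $z\,g_y(z)$. It is also at most $z\,g_y(z)+\omega(y)$. Indeed, if the covering interval ends before $0$, then a bystander has cost $w$, which is at least her cost. Otherwise, the uncovered part of $[-z,0]$ lies to the left of $c_y$, and the rest of her interval is contained in $[0,w]$.

Let $f(y)=g_y(y)$. For $2y\le w$, truthfulness gives $y\,f(y)\le y\,g_{2y}(y)+\omega(2y)$. Hence
\begin{equation}\label{eq:drop}
f(2y)\ge g_{2y}(y)\ge f(y)-\frac\alpha h\min\Big\{2,\frac{m\eps}{y}\Big\}.
\end{equation}
Let $y_i=2^{i+2}\eps$, and let $r\ge0$ be the largest index with $y_r\le w$. We bound $f$ at both ends of this sequence, and its total decrease in between.
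\begin{itemize}
\item An output $c\le-2\eps$ leaves all short agents uncovered, because $\delta\le\eps$. For $y_0=4\eps$, the expected social cost is at most $4\alpha\eps$, so this event has probability at most $4\alpha/m$. Thus $f(y_0)\ge\frac12(1-4\alpha/m)$.
\item The special agent has expected cost at most $\alpha m\eps$, and $y_r>W/4$. Thus $f(y_r)\le4\alpha m/\rho$.
\item By \eqref{eq:drop}, $f(y_0)-f(y_r)\le\frac\alpha h\sum_{i\ge0}\min\{2,m/2^{i+2}\}\le\frac\alpha h(2\log_2m+3)$.
\end{itemize}
Combining the three bounds, we conclude that
\[
\frac12\le\alpha\Big(\frac2m+\frac{4m}\rho+\frac{2\log_2m+3}h\Big)=\alpha\cdot O\Big(\frac1{\sqrt\rho}+\frac{\log n}n\Big).\qedhere
\]
\end{proof}

So {\sc Capped-Median} is optimal up to a constant factor when $8\le\rho\le(n/\log n)^2$. For larger $\rho$, we can also run {\sc Longest-First} with the longer covering interval, which has ratio at most $n-1$ by Theorem~\ref{thm:det-upper} and rescaling. This is within a factor of $O(\log n)$ of the lower bound.

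\section{Other Open Problems and Directions}\label{sec:open}

For arbitrary known lengths, our results determine the best ratio for both objectives up to a factor of $1+o(1)$. Several finer questions remain.

\paragraph{The lower-order term.} The best randomized ratio for the social cost lies between $n-O(\log n)$ and $n-1$. Our proof loses the additive term because most long agents take no part in the duel. We do not know whether a mechanism can exploit this.

\paragraph{Few different lengths.} Two lengths already force a ratio of $n-1$ for deterministic mechanisms and $\Omega(n/\log n)$ for randomized ones. Can randomization save a logarithmic factor when the number of different lengths is constant, or when the lengths differ by a factor polynomial in $n$?

\paragraph{Max cost with equal lengths.} Theorem~\ref{thm:max-lower} relies on widely different lengths. It does not decide whether randomization can beat the factor $2$ for unit intervals.

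\paragraph{Other public decisions.} The amplification in Lemma~\ref{lem:amp} uses the fact that an outcome which punishes one agent rewards another, who can then provoke it. This occurs in many problems with a single shared outcome, and the argument may give lower bounds under truthfulness in expectation for some of them.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2026)]{AMS}
H.~Aziz, S.~Mackenzie, and M.~Suzuki.
\newblock Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location.
\newblock arXiv:2608.16550, 2026.

\bibitem[Berga(1998)]{Berga}
D.~Berga.
\newblock Strategy-proofness and single-plateaued preferences.
\newblock {\em Mathematical Social Sciences}, 35(2):105--120, 1998.

\bibitem[Caragiannis et~al.(2016)]{CFFHT}
I.~Caragiannis, A.~Filos-Ratsikas, S.~K.~S. Frederiksen, K.~A. Hansen, and Z.~Tan.
\newblock Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship.
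\newblock In {\em Proceedings of WINE}, 2016.

\bibitem[Deligkas et~al.(2024)]{DFV}
A.~Deligkas, A.~Filos-Ratsikas, and A.~A. Voudouris.
\newblock Truthful interval covering.
\newblock {\em Autonomous Agents and Multi-Agent Systems}, 38:41, 2024.
\newblock Statements and section numbers are cited from arXiv:2309.05377.

\bibitem[Lu et~al.(2010)]{LSWZ}
P.~Lu, X.~Sun, Y.~Wang, and Z.~A. Zhu.
\newblock Asymptotically optimal strategy-proof mechanisms for two-facility games.
\newblock In {\em Proceedings of EC}, 2010.

\bibitem[Moulin(1984)]{Moulin}
H.~Moulin.
\newblock Generalized Condorcet-winners for single peaked and single-plateau preferences.
\newblock {\em Social Choice and Welfare}, 1(2):127--147, 1984.

\bibitem[Myerson(1981)]{Myerson}
R.~B. Myerson.
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Procaccia and Tennenholtz(2013)]{PT}
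A.~D. Procaccia and M.~Tennenholtz.
\newblock Approximate mechanism design without money.
\newblock {\em ACM Transactions on Economics and Computation}, 1(4):18, 2013.

\bibitem[Voudouris(2026)]{V26}
A.~A. Voudouris.
\newblock Optimal rank lotteries for truthful unit-interval covering.
\newblock arXiv:2608.24193, 2026.

\end{thebibliography}

\end{document}
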